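# Polynomials as Recourse Functions in Multistage Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss caused by restricting the decisions of a multistage program to nonanticipative polynomials of degree $k$ is determined, up to logarithmic factors, in the worst case over convex supports of dimension $\nu$. Let the constraints be jointly convex in observations and decisions, and let the support be a convex body with barycenter at the origin. If the constraints can be met on the support dilated by a factor $1+C(\nu/k)\log^5(\nu+k)$, then polynomials of degree $k$ meet them exactly on the support itself. This holds for every $k\ge1$ and any number of stages, decisions and constraints, with no constraint qualification. In every sufficiently large dimension, a single linear program shows that a factor $1+c\nu/k$ is necessary for all $k$. For polyhedral data, the associated semidefinite hierarchy achieves the upper bound, with the number of inequalities entering the logarithm. Finally, for strictly feasible Lipschitz stochastic programs with a log-Lipschitz density on a convex body, polynomial recourse functions and polynomial multipliers leave a duality gap of order at most $(\log k)^2/k$.

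## 1. INTRODUCTION

A multistage program alternates observations with decisions. At stage $j=1,\dots,N$, a vector $\xi_j\in\mathbb R^{\nu_j}$ becomes known and a vector $x_j\in\mathbb R^{n_j}$ has to be chosen. Either dimension may be zero. Write
$$\xi=(\xi_1,\dots,\xi_N)\in\mathbb R^\nu,\qquad x=(x_1,\dots,x_N)\in\mathbb R^n,$$
and let $\Xi$ be the set of possible outcomes. A *recourse function* is a bounded Borel map $x:\Xi\to\mathbb R^n$. It is *nonanticipative* if $x_j(\xi)$ depends only on $\xi_1,\dots,\xi_j$. We denote the space of these functions by $\mathscr N(\Xi)$, and the space of nonanticipative polynomial maps of total degree at most $k$ by $\mathscr N^k$.

The constraints must hold for every outcome:
$$(\xi,x(\xi))\in\mathscr C\qquad\text{for all }\xi\in\Xi. \tag{1.1}$$
We assume throughout that

(a) *$\Xi$ is compact and convex, with the origin in its interior,*

and, except in Theorem 3, that

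(b) *$\mathscr C$ is a closed convex subset of $\mathbb R^\nu\times\mathbb R^n$.*

This covers linear programs with fixed recourse and uncertain right-hand sides, including equality constraints. It also covers jointly convex worst-case objectives, since a bound on the cost can be treated as a decision made before any observation. The set $\Xi$ need not be a product over the stages, and relatively complete recourse is not assumed.

Rockafellar and Wets [1, 2] proved that continuous recourse functions approach the optimal value of a convex stochastic program, given strict feasibility and a condition on the distribution called laminarity. From this they obtained Lagrange multipliers in the form of measures. They also pointed to the computational interest of such approximation, and to the practice of confining recourse to a prescribed space of continuous functions. Their theorem does not say how rich that space must be. *Our aim is to answer this question for polynomials.*

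Affine recourse has become a standard tool since [3, 4]. Bertsimas, Iancu and Parrilo [5] introduced a semidefinite hierarchy of polynomial policies, and Bampou and Kuhn [6] used polynomials in both the primal and the dual problem. There the loss at a given degree is assessed by computation on the instance at hand. The closest a priori bounds concern covering problems with nonnegative right-hand sides. They give a factor of order $\sqrt\nu$, for affine rules in two stages [7] and for piecewise affine rules in many stages [8]. We know of no earlier bound that describes the dependence on both degree and dimension over general convex supports.

We measure the loss by the dilation of $\Xi$ that compensates for it. Theorem 1 shows that the worst-case factor is $1+\nu/k$, up to constants and logarithms in the second term. The result applies to low degrees as well as high ones. Thus the degree needed for a factor $1+\delta$ is about $\nu/\delta$, whether $\delta$ is small or large.

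The proof constructs a probability measure $M(\xi)$, carried by a dilate of $\Xi$, that has barycenter $\xi$, depends polynomially on $\xi$, and uses no future information. Averaging against $M(\xi)$ turns any solution into a polynomial one. The main step is to simulate Gaussian observation noise by such measures, with a degree governed by the Gaussian width of $\Xi$.

Several ingredients have a history. Replacing $\xi$ by a random point with mean $\xi$ underlies the Edmundson–Madansky bound [9]. Positive polynomial kernels are used on special domains in [10–12]. Banaszczyk [13] exploited a Gaussian concentrated on a convex body whose Fourier transform is concentrated on a multiple of the polar, and Fourier cutoffs of Gaussians appear in Colbrook's work on polynomial approximation [14]. Our lower bound combines Kashin's theorem [17] with a trace argument of a kind familiar in Banach space theory.

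## 2. DILATION FACTOR AND DUAL PROBLEM

The letters $c,C$ denote positive absolute constants, which may change from one occurrence to the next. The Euclidean norm is $|\cdot|$, and the norm of a measure is its total variation. Let $G$ be a standard Gaussian vector in $\mathbb R^\nu$, with density $\gamma$. The gauge and support function of a convex body $D$ are $\|\cdot\|_D$ and $h_D$.

The *dilation factor* $\lambda_k(\Xi)$ is the infimum of all $\lambda\ge1$ with the following property. For every grouping of the coordinates, in their given order, into stages, and every $\mathscr C$ satisfying (b), solvability of (1.1) on $\lambda\Xi$ by a member of $\mathscr N(\lambda\Xi)$ implies its solvability on $\Xi$ by a member of $\mathscr N^k$.

This factor bounds approximation ratios. Consider the problem
$$\text{minimize }\ \sup_{\xi\in\Xi}c\cdot x(\xi)\quad\text{subject to}\quad Ax(\xi)\ge B\xi+b\ \text{ on }\Xi,\qquad\text{where } b\ge0. \tag{2.1}$$
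If $x$ is feasible on $\Xi$, then $\lambda x(\cdot/\lambda)$ is feasible on $\lambda\Xi$. Hence the value over $\mathscr N^k$ is at most $\lambda_k(\Xi)$ times the value over $\mathscr N(\Xi)$.

The geometry of $\Xi$ enters through
$$w=\inf_{T\in GL(\nu)}E\|G\|_{T\Xi}\cdot E\,h_{T\Xi}(G),\qquad \Delta_k=\frac wk\log^2(2+w+k).$$
Since $|G|^2\le\|G\|_Dh_D(G)$, we have $w\ge(E|G|)^2\ge2\nu/\pi$. The known "$MM^*$ estimates" give
$$\begin{aligned}w&\le C\nu\log(2\nu)&&\text{if }\Xi=-\Xi,\\ w&\le C\nu\log^3(2\nu)&&\text{if the barycenter of }\Xi\text{ is }0.\end{aligned} \tag{2.2}$$
The first is due to Figiel, Tomczak-Jaegermann, Lewis and Pisier [15, Chaps. 2 and 3]. The second is due to Bizeul and Klartag [16, Corollary 1.7], and uses a bound of E. Milman.

Our main result is the following.

**THEOREM 1.** (i) *Under* (a), *one has*
$$\lambda_k(\Xi)\le1+C\Delta_k\qquad\text{for every }k\ge1.$$
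*In particular, if the barycenter of $\Xi$ is $0$, then $\lambda_k(\Xi)\le1+C(\nu/k)\log^5(\nu+k)$.*

(ii) *For every $\nu$ exceeding an absolute constant, there is a symmetric polytope $\Xi\subset\mathbb R^\nu$ with*
$$\lambda_k(\Xi)\ge1+c\nu/k\qquad\text{for every }k\ge1.$$
*Moreover, one problem* (2.1) *on $\Xi$, with three stages of observation, has value $1$ over $\mathscr N(\Xi)$ and value at least $1+c\nu/k$ over every $\mathscr N^k$.*

To compute polynomial recourse, one replaces nonnegativity by a certificate, as in [5]. For a polytope $\Xi=\{\xi\mid b_i\cdot\xi\le1\text{ for all }i\}$, let $\mathscr Q_k$ consist of the polynomials
$$Q_0+\sum_iQ_i\,(1-b_i\cdot\xi),$$
where the $Q_i$ are sums of squares of degree at most $2k$. Membership in $\mathscr Q_k$ is a semidefinite constraint with matrices of order $\binom{\nu+k}k$.

**THEOREM 2.** *Assume* (a), *and let $\Xi$ and $\mathscr C$ each be defined by at most $q$ linear inequalities. Suppose that* (1.1) *has a nonanticipative solution on $\lambda\Xi$, where*
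$$\lambda\ge1+C\,\frac wk\log^2(2+w+k+q).$$
*Then it has a solution in $\mathscr N^k$ on $\Xi$ for which the slack in each inequality defining $\mathscr C$ belongs to $\mathscr Q_k$.*

We turn to the problem of [1], in which joint convexity is not required:
$$\begin{gathered}\text{minimize }\Phi(x)=\int_\Xi f_0(\xi,x(\xi))\,\sigma(d\xi)\ \text{ over }x\in\mathscr N(\Xi)\\ \text{subject to }x(\xi)\in X,\quad f_i(\xi,x(\xi))\le0\quad(i=1,\dots,m;\ \xi\in\Xi).\end{gathered} \tag{P}$$
Distances in $\Xi$ are measured in the norm with unit ball $\Xi-\Xi$. The hypotheses are:

(c) *$X$ is compact and convex with nonempty interior, and each $f_i:\Xi\times X\to[-1,1]$ is continuous, convex in $x$ and $1$-Lipschitz in $\xi$;*

(d) *the probability measure $\sigma$ has a positive density $\rho$ on $\Xi$, and $\log\rho$ is $\beta$-Lipschitz;*

(e) *some $X$-valued $\tilde x\in\mathscr N(\Xi)$ satisfies $f_i(\xi,\tilde x(\xi))\le-\epsilon<0$ for all $\xi\in\Xi$ and $i\ge1$.*

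For a vector $p=(p_1,\dots,p_m)$ of finite nonnegative measures on $\Xi$, put
$$L(x,p)=\Phi(x)+\sum_{i=1}^m\int f_i(\xi,x(\xi))\,p_i(d\xi),\qquad g(p)=\inf_xL(x,p),$$
where $x$ ranges over the $X$-valued members of $\mathscr N(\Xi)$. The dual problem (D) is to maximize $g$. Let $(\mathrm P^k)$ be (P) restricted to $\mathscr N^k$. Let $(\mathrm D^k)$ be (D) restricted to measures whose Lebesgue densities on $\Xi$ are sums of squares of degree at most $k$. Clearly
$$\sup(\mathrm D^k)\le\sup(\mathrm D)\le\inf(\mathrm P)\le\inf(\mathrm P^k).$$

**THEOREM 3.** *Under* (a), (c), (d) *and* (e), *if $C\Delta_k\le\epsilon$, then*
$$\inf(\mathrm P^k)-\sup(\mathrm D^k)\le C\,(\nu+\beta+\epsilon^{-1})\,\Delta_k.$$

For this class of problems, Theorem 3 is a quantitative form of the equality of values in [1], and laminarity is not assumed. We do not know whether its dependence on $\nu$ is sharp, or whether the logarithms in Theorem 1 can be removed. The example in Theorem 1(ii) has exponentially many variables, so it does not establish the sharpness of Theorem 2 for small $q$.

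## 3. PROOF OF THE MAIN RESULT

A *kernel of degree $k$* on a convex body $D$ is a polynomial
$$K(\xi)=\sum_{|\alpha|\le k}\xi^\alpha\mu_\alpha$$
whose coefficients are finite signed measures on $\mathbb R^\nu$, such that $K(\xi)$ is a probability measure for every $\xi\in D$. For bounded Borel $u$, write $Ku(\xi)=\int u\,dK(\xi)$. We call $K$ *nonanticipative* if, for every $i$, the polynomial $Ku$ depends only on the first $i$ coordinates whenever $u$ does.

A map of $\mathbb R^\nu$ into itself is *triangular* if its first $i$ components depend only on the first $i$ coordinates, for every $i$. The image $R_\#K$ of a nonanticipative kernel under a triangular Borel map $R$ is nonanticipative.

Every compact convex set $D$ admits a triangular Borel retraction $R_D:\mathbb R^\nu\to D$. Indeed, once $i-1$ components of $R_D(y)$ have been chosen, the values of the next one that can be completed to a point of $D$ form a compact interval. Its endpoints are semicontinuous functions of the earlier choices. Take the point of this interval nearest to the $i$th coordinate of $y$.

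Put
$$S=\operatorname{conv}(\Xi\cup-\Xi),\qquad S_0=\Xi\cap-\Xi.$$
Every invertible matrix is an orthogonal matrix times a lower triangular one. A lower triangular change of coordinates preserves both degrees and nonanticipativity. We may therefore suppose that the infimum defining $w$ is attained within a factor $2$ at $T=I$. Then
$$w_0=E\|G\|_{S_0},\qquad w_1=E\,h_S(G),\qquad W=w_0w_1\qquad\text{satisfy}\quad w\le W\le8w. \tag{3.1}$$

For any norm $\|\cdot\|$ with $E\|G\|=\mu$, one has
$$\|v\|\le\sqrt{\pi/2}\,\mu|v|,\qquad \Pr\{\|G\|>3r\mu\}\le e^{-r^2/2}\quad(r\ge1). \tag{3.2}$$
The first inequality follows by testing against linear functionals, and the second then follows from Gaussian concentration [19].

**PROPOSITION 1.** *There is a nonanticipative kernel $A$ of degree $1$ on $S$ such that $A(\xi)$ has barycenter $\xi$ and is carried by $8WS_0$.*

*Proof.* Let $\xi\in S$. By (3.2), $|\xi|^2\le h_S(\xi)\le\sqrt{\pi/2}\,w_1|\xi|$, and hence $\|\xi\|_{S_0}\le2W$. Define
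$$\varphi(y)=\gamma(y)\Big(1-\frac{\|y\|_{S_0}}{2w_0}\Big)^+,\qquad \bar\varphi(y)=\big(h_S(y)+w_1\big)\gamma(y)\,\mathbf 1_{2w_0S_0}(y).$$
Then $|\xi\cdot\nabla\varphi|\le\bar\varphi$ almost everywhere. Also $I=\int\varphi\ge\frac12$ and $J=\int\bar\varphi\le2w_1$.

It follows that $(\bar\varphi-\xi\cdot\nabla\varphi)/J$ is a probability density. Its barycenter is $I\xi/J$, by integration by parts and the evenness of $\bar\varphi$. The kernel is nonanticipative because $\int u\,\partial_i\varphi=0$ whenever $u$ does not depend on the $i$th coordinate. Dilating it by $J/I\le4w_1$ gives $A$. ∎

The next proposition is the central one. Apart from a logarithm, its degree bound does not involve the dimension.

**PROPOSITION 2.** *Let $\Sigma$ be a symmetric convex body, let $0<\eta\le\frac12$, and put $\omega=E\,h_\Sigma(G)$ and $\ell=\log(2\nu/\eta)$. If $k\ge C(\omega\sqrt\ell+1)\ell$, there is a nonanticipative kernel $K$ of degree $k$ on $\Sigma$ with*
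$$\|K(\xi)-\operatorname{law}(\xi+G)\|\le\eta\qquad(\xi\in\Sigma).$$
*There is also a square polynomial $Q$ of degree at most $k$ with $\int_\Sigma|Q-\gamma|\le\eta$.*

*Proof.* It suffices to obtain errors $C\eta$ and, in the first assertion, to treat $\xi+\sqrt2G$. The stated form then follows by adjusting $\eta$ and rescaling. Put
$$r=2\sqrt{\log(1/\eta)},\qquad a=6r\omega,\qquad V=\{v\mid h_\Sigma(v)\le a\}.$$
By (3.2),
$$\Pr\{G\notin\tfrac12V\}\le\eta^2,\qquad \{v\mid |v|\le r\}\subset\tfrac12V. \tag{3.3}$$
We construct two approximations to $\gamma$. One has bounded spectrum, the other varies slowly along $\Sigma$, and their convolution has both properties.

*Step 1: bounded spectrum.* The unitary Fourier transform of $\sqrt\gamma$ is positive and even, and its square is the density of $G/2$. Restrict this transform to $V$, normalize it in $\mathscr L^2$, and invert. The resulting real function $F$ satisfies $\langle F,\sqrt\gamma\rangle^2\ge1-\eta^2$. Therefore
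$$\|F^2-\gamma\|_1\le\|F-\sqrt\gamma\|_2\,\|F+\sqrt\gamma\|_2\le2\eta. \tag{3.4}$$
Moreover, $F(y)=\int_Ve^{iv\cdot y}\mu(dv)$ for a positive measure $\mu$ of mass $F(0)\le2$. Hence
$$|F(y-z\xi)|\le2e^{a|\operatorname{Im}z|}\qquad(y\in\mathbb R^\nu,\ \xi\in\Sigma,\ z\in\mathbb C). \tag{3.5}$$

This already yields $Q$. The Taylor polynomial $F_j$ of $F$ of degree $j\ge e^2a$ satisfies $|F-F_j|\le2e^{-j}$ on $\Sigma$. Urysohn's inequality [15] gives
$$\operatorname{vol}\Sigma\le(C\omega/\nu)^\nu\le e^{C\omega}.$$
For $j=\lfloor k/2\rfloor$ we thus have $\|F-F_j\|_{\mathscr L^2(\Sigma)}\le\eta$. Then $Q=F_j^2$ has error at most $5\eta$.

*Step 2: slow variation.* Define
$$H(y)=\max_{v\in V}\big(v\cdot y-\tfrac12|v|^2\big)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,V)^2.$$
This function is convex and nonnegative, and it vanishes at $0$. For $\xi\in\Sigma$, it satisfies $|H(y+t\xi)-H(y)|\le a|t|$.

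By (3.3), $\operatorname{dist}(y,V)>s>0$ implies $\operatorname{dist}(y,\frac12V)>s+r$. Since $\frac12V$ has Gaussian measure at least $\frac12$, the Gaussian isoperimetric inequality [19] gives
$$\Pr\{\operatorname{dist}(G,V)>s\}\le e^{-(s+r)^2/2}.$$
Consequently
$$(2\pi)^{-\nu/2}\int e^{-H}=E\,e^{\operatorname{dist}(G,V)^2/2}\le1+e^{-r^2/2}\int_0^\infty se^{-rs}\,ds\le1+\eta.$$

Put $\kappa=6\nu^2/\eta^2$ and
$$\psi_0=(2\pi)^{-\nu/2}(1+H/\kappa)^{-\kappa}\ge\gamma.$$
If $\Theta$ has the gamma distribution with shape $\kappa$ and mean $1$, then $(1+H/\kappa)^{-\kappa}=Ee^{-\Theta H}$. Convexity gives $tH(y)\ge H(ty)$ for $0<t\le1$. Hence
$$\int\psi_0\le(1+\eta)\,E\max(1,\Theta^{-\nu}).$$
Now $E\Theta^{-\nu}\ge1$, while
$$E\Theta^{-2\nu}=\prod_{j=1}^{2\nu}(1-j/\kappa)^{-1}\le1+\eta^2.$$
So $E|\Theta^{-\nu}-1|\le\eta$, and $\int\psi_0\le(1+\eta)^2$. The probability density $\psi=\psi_0/\int\psi_0$ therefore satisfies
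$$\|\psi-\gamma\|_1\le5\eta,\qquad \psi(y+t\xi)\le(1+a|t|/\kappa)^\kappa\,\psi(y)\quad(\xi\in\Sigma,\ t\in\mathbb R). \tag{3.6}$$

*Step 3: positivity of the Taylor polynomial.* Let $\phi=F^2*\psi$. This density is everywhere positive, and $\|\phi-\gamma*\gamma\|_1\le7\eta$. It inherits the second inequality of (3.6).

Fix $y\in\mathbb R^\nu$ and $\xi\in\Sigma$, and consider the entire function
$$\Gamma(z)=\phi(y-z\xi)/\phi(y).$$
On the real axis,
$$e^{-a|t|}\le\Gamma(t)\le(1+a|t|/\kappa)^\kappa.$$
By (3.5), $\Gamma(z)e^{2iaz}$ is bounded in the upper half-plane. Apply Poisson's inequality to its log-modulus, and use reflection for the lower half-plane. For $|z|=3$ this gives
$$\log|\Gamma(z)|\le6a+\frac1\pi\int_{-\infty}^\infty\Big[3a+\kappa\log\Big(1+\frac{3a|s|}\kappa\Big)\Big]\frac{ds}{1+s^2}.$$
Splitting the integral at $s=1/b$ shows that
$$\int_0^\infty\frac{\log(1+bs)}{1+s^2}\,ds\le3b\log(e+1/b)\qquad(b>0).$$
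It follows that
$$\log|\Gamma(z)|\le Ca\log(e+\kappa/a)\le C(a+1)\ell\qquad(|z|=3).$$
This bound does not depend on $y$ or $\xi$.

By Cauchy's estimates and the hypothesis on $k$, the remainder at $z=1$ of the Taylor polynomial of $\Gamma$ of degree $k$ is at most
$$3^{-k}e^{C(a+1)\ell}\le\eta e^{-a}\le\eta\,\Gamma(1).$$
In other words, the function
$$T(\xi,y)=\sum_{j=0}^k\frac{(-\xi\cdot\nabla)^j\phi(y)}{j!}\qquad\text{satisfies}\qquad |T(\xi,y)-\phi(y-\xi)|\le\eta\,\phi(y-\xi). \tag{3.7}$$
In particular, $T(\xi,y)>0$ for all $\xi\in\Sigma$ and all $y$.

*Step 4: mass and nonanticipativity.* All derivatives of $F$ are square integrable. Hence all derivatives of $F^2$, and of $\phi$, are integrable.

Suppose a bounded Borel function $u$ is invariant under translation by a subspace $U$. Any derivative of $\phi$ that involves a direction in $U$ then integrates to zero against $u$. Thus $K(\xi)=T(\xi,y)\,dy$ has the property
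$$u\text{ invariant under }U\quad\Longrightarrow\quad Ku\text{ invariant under }U. \tag{3.8}$$
This gives nonanticipativity. Taking $u=1$ shows that $K(\xi)$ has mass $1$. By (3.7), it is within $8\eta$ of the law of $\xi+\sqrt2G$. ∎

We record a rescaled form. For $0<\delta\le8W$ and $0<\eta\le\frac12$, put
$$Z=\frac{\delta\,G}{6w_0\sqrt\ell},\qquad\text{so that}\qquad \Pr\{Z\notin\delta S_0\}\le\eta \tag{3.9}$$
by (3.2). Apply Proposition 2 to $\Sigma=18w_0\sqrt\ell\,\delta^{-1}S$, for which $\omega=18W\sqrt\ell/\delta$. Whenever
$$k\ge C(w/\delta)\log^2(2\nu/\eta), \tag{3.10}$$
we obtain a nonanticipative kernel $K$ of degree $k$ on $\Xi$ and a square $Q$ of degree at most $k$ such that
$$\|K(\xi)-\operatorname{law}(\xi+Z)\|\le\eta\quad(\xi\in\Xi),\qquad \int_{3S}|Q-\gamma_Z|\le\eta. \tag{3.11}$$
Here $\gamma_Z$ is the density of $Z$.

**PROPOSITION 3.** *For every $k\ge1$ there is a nonanticipative kernel $M$ of degree $k$ on $\Xi$ such that $M(\xi)$ has barycenter $\xi$ and is carried by $(1+C\Delta_k)\Xi$.*

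*Proof.* Let $\delta=C_1\Delta_k$, where $C_1$ is a large absolute constant. Then $1/\delta\le k$. If $\delta>8W$, take $M=A$. Otherwise put
$$\theta=\frac\delta{1+\delta},\qquad \eta=\frac\theta{24W(1+\delta)}.$$
We have $\log(2\nu/\eta)\le C\log(2+w+k)$, with $C$ independent of $C_1$. So (3.10) holds when $C_1$ is large enough.

Let $K$ be as in (3.11), and put
$$R=R_{(1+\delta)\Xi},\qquad b(\xi)=\int R\,dK(\xi).$$
The map $b$ is a triangular polynomial map of degree at most $k$. On the symmetric event $\{Z\in\delta S_0\}$ we have $R(\xi+Z)=\xi+Z$, and the integral of $Z$ over this event is zero. Also $\|R(y)\|_S\le1+\delta$ everywhere. Hence (3.9) and (3.11) imply
$$\|b(\xi)-\xi\|_S\le(2+\delta)\eta+(1+\delta)\eta\le3(1+\delta)\eta\qquad(\xi\in\Xi). \tag{3.12}$$

We cancel this error by means of Proposition 1. Let $A'$ be the image of $A$ under $y\mapsto y/(8W)$. It is carried by $S_0\subset\Xi$. By (3.12), the triangular polynomial map
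$$v(\xi)=8W\big(\xi-b(\xi)\big)/\theta$$
sends $\Xi$ into $S$. Since $A'$ is affine, the expression
$$\frac{R_\#K(\xi)+\theta A'(v(\xi))}{1+\theta}$$
is a nonanticipative kernel of degree $k$ on $\Xi$. It is carried by $(1+\delta)\Xi$, and its barycenter is $\xi/(1+\theta)$. Dilating it by $1+\theta$ gives a kernel with barycenter $\xi$, carried by $(1+2\delta)\Xi$. ∎

**PROPOSITION 4.** *For all sufficiently large $\nu$, there are a symmetric polytope $\Xi\subset\mathbb R^\nu$ and a problem of the form* (2.1) *with the values asserted in Theorem* 1(ii).

*Proof.* We first record a Bernstein-type inequality. If $P$ is a univariate polynomial of degree at most $k$ and $\varepsilon\ge0$, then
$$|P(s)|\le|s|+\varepsilon\ \text{ on }[-1,1]\quad\Longrightarrow\quad|P'(0)|\le C(1+k\varepsilon). \tag{3.13}$$
To see this, fix a Schwartz function $\chi$ with $\int\chi(s)e^{i\zeta s}ds=i\zeta$ for $|\zeta|\le1$. Since $P(\sin s)$ is a trigonometric polynomial of degree at most $k$,
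$$P'(0)=k\int\chi(s)\,P\big(\sin(s/k)\big)\,ds.$$
The right side is bounded in modulus by $\int|\chi(s)|(|s|+k\varepsilon)\,ds$, which proves (3.13).

*The support.* Let $d=\lfloor(\nu-1)/2\rfloor$. By Kashin's theorem ([17]; [15, Chap. 6]), there is an absolute constant $C_0$ such that a random $2d$-dimensional subspace of $\mathbb R^{3d}$ satisfies
$$|a|\le C_0d^{-1/2}\|a\|_1\qquad\text{for all its vectors }a \tag{3.14}$$
with probability greater than $\frac12$. We can therefore choose an orthogonal decomposition $\mathbb R^{3d}=E_1\oplus E_2\oplus E_3$ into $d$-dimensional subspaces such that (3.14) holds on both $E_1\oplus E_2$ and $E_2\oplus E_3$.

Let $\Pi$ be the orthogonal projection onto $U=E_1\oplus E_2$. Let $B\subset U$ be the image under $\Pi$ of the unit ball of $\|\cdot\|_1$. Every preimage of a vector $e\in E_2$ lies in $E_2\oplus E_3$, so
$$|e|\le C_0d^{-1/2}\|e\|_B\qquad(e\in E_2). \tag{3.15}$$
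Take
$$\Xi=\{(u,t)\in U\times\mathbb R^{\nu-2d}\mid\|u\|_B+\|t\|_1\le1\}.$$
One observes first the $E_1$-component $u'$ of $u$, then its $E_2$-component, and finally $t$.

*The problem.* Choose finitely many $v_j\in E_2$ with $|v_j|\le4C_0d^{-1/2}$, whose convex hull contains the centered Euclidean ball of radius $2C_0d^{-1/2}$ in $E_2$. The decisions are a constant $\tau$, a vector $z(u')\in U$, and numbers $\alpha_j(u)$. We minimize $\tau$ subject to
$$u=z(u')+\sum_j\alpha_j(u)v_j,\qquad \alpha_j(u)\ge0,\qquad t_1+\sum_j\alpha_j(u)\le\tau\qquad\text{on }\Xi. \tag{3.16}$$
This has the form (2.1) with $b=0$. The outcome with $t_1=1$ forces $\tau\ge1$.

Conversely, let $z(u')$ minimize $\|\cdot\|_B$ on $u'+E_2$. Then $u-z(u')$ belongs to $E_2$ and has $B$-norm at most $2\|u\|_B$. By (3.15), it equals $\sum_j\alpha_jv_j$ for some $\alpha_j\ge0$ with $\sum_j\alpha_j=\|u\|_B$. Both choices can be made Borel by selecting the admissible vector of least Euclidean length. Thus the optimal value is $1$.

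*Polynomial solutions.* Suppose (3.16) has a solution of degree at most $k$ with $\tau=1+\varepsilon$. Taking $t_1=1-\|u\|_B$ shows that
$$\sum_j|\alpha_j(u)|\le\|u\|_B+\varepsilon\qquad(u\in B).$$
Put $a_j=\nabla\alpha_j(0)\in U$. Apply (3.13) to $P(s)=\sum_j\pm\alpha_j(su)$, with arbitrary signs, to obtain
$$\sum_j|a_j\cdot u|\le C(1+k\varepsilon)\qquad(u\in B).$$
Let $u$ run through the projections of the $3d$ standard basis vectors, and add. This gives $\sum_j\|a_j\|_1\le Cd(1+k\varepsilon)$. By (3.14),
$$\sum_j|a_j|\le C\sqrt d\,(1+k\varepsilon). \tag{3.17}$$

Now differentiate the equation in (3.16) at $0$ in a direction $e\in E_2$. By nonanticipativity, $z$ contributes nothing. Hence $e=\sum_j(a_j\cdot e)v_j$ for all $e\in E_2$. Taking the trace on $E_2$ and using (3.17), we find
$$d=\sum_ja_j\cdot v_j\le4C_0d^{-1/2}\sum_j|a_j|\le C(1+k\varepsilon).$$
For large $\nu$, this implies $\varepsilon\ge c\nu/k$. ∎

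*Proof of Theorem 1.* Let $M$ be the kernel of Proposition 3, carried by $\lambda\Xi$ with $\lambda=1+C\Delta_k$. Suppose $x\in\mathscr N(\lambda\Xi)$ solves (1.1) on $\lambda\Xi$. Extend it to $\mathbb R^\nu$ as $x\circ R_{\lambda\Xi}$, which is still nonanticipative. Then $Mx\in\mathscr N^k$. For $\xi\in\Xi$,
$$(\xi,Mx(\xi))=\int(y,x(y))\,M(\xi)(dy)\in\mathscr C,$$
since $\mathscr C$ is closed and convex. Together with (2.2), this proves (i). Part (ii) follows from Proposition 4 and the observation after (2.1). ∎

*Remark.* The sequential arrival of information is essential to the lower bound. Suppose $\Xi$ is symmetric and all of $\xi$ is observed at once. Choose coordinates in which the smallest ellipsoid containing $\Xi$ is the unit ball. John's theorem gives a symmetric probability measure $\mu$ on the contact points, with covariance $I/\nu$. The quadratic kernel
$$\tfrac12(1+\sqrt\nu\,\xi\cdot y)^2\mu(dy)+\tfrac12(1-|\xi|^2)\,\delta_0(dy)$$
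is carried by $\Xi$ and has barycenter $\xi/\sqrt\nu$. So for $k=2$ a dilation by $\sqrt\nu$ suffices. With three stages of observation, a dilation of order $\nu$ can be necessary.

## 4. SEMIDEFINITE CERTIFICATES

Let $\Xi$ be a polytope as in Theorem 2. A *positive functional* will mean a linear functional $\Lambda$ on the polynomials of degree at most $2k+1$ that is nonnegative on $\mathscr Q_k$ and satisfies $\Lambda1=1$. The cone $\mathscr Q_k$ is closed, because $\Xi$ has interior [18, Sect. 4.1]. A polynomial of degree at most $2k+1$ therefore belongs to $\mathscr Q_k$ if every positive functional is nonnegative on it. (A separating functional that vanishes at $1$ can first be perturbed by a small point evaluation.)

By Farkas' lemma, every affine function nonnegative on $\Xi$ belongs to $\mathscr Q_0$. Lukács' theorem on polynomials nonnegative on an interval then yields the following fact:

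$(\ast)$ *For each $v\in\mathbb R^\nu$, a positive functional agrees, on polynomials in $v\cdot\xi$, with integration against some probability measure on $\Xi$.*

**PROPOSITION 5.** *Let $K$ be the kernel constructed for* (3.11), *and let $R$ and $b$ be defined from it as in Proposition 3. For every positive functional $\Lambda$, the signed measure $\mu=\Lambda K$ has negative part of mass at most $\eta$, and*
$$\|\Lambda(b-\xi)\|_S\le11q(1+\delta)\eta.$$

*Proof.* The first assertion is invariant under scaling, so we use the notation of Proposition 2, with $\Xi\subset\Sigma$. Put $F_{(i)}=(-\xi\cdot\nabla)^iF/i!$. Then $T$ is the convolution in $y$ of $\psi$ with
$$\sum_{i+j\le k}F_{(i)}F_{(j)}=\Big(\sum_{i\le k}F_{(i)}\Big)^2-\sum_{\substack{i,j\le k\\ i+j>k}}F_{(i)}F_{(j)}.$$
The functional $\Lambda$ is nonnegative on the square. By Plancherel's theorem and $(\ast)$,
$$\int\Lambda(F_{(i)}^2)\,dy=\frac1{i!^2}\int_V|\hat F(v)|^2\,\Lambda\big((v\cdot\xi)^{2i}\big)\,dv\le\frac{a^{2i}}{i!^2}.$$
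Apply the Cauchy–Schwarz inequality, first to $\Lambda$ and then to the integral in $y$. The negative part of $\mu$ has mass at most
$$\sum_{l>k}\frac{(2a)^l}{l!}\le e^{2ea-k}\le\eta.$$

By (3.8) and $(\ast)$, the image of $\mu$ under any linear functional equals the image of some mixture of the measures $K(\xi)$, $\xi\in\Xi$. Hence (3.9) and (3.11) show that each half-space $\{y\mid b_i\cdot y>1+\delta\}$ has $\mu$-measure at most $2\eta$. Its $|\mu|$-measure is then at most $4\eta$. So the complement of $(1+\delta)\Xi$ has $|\mu|$-measure at most $4q\eta$.

Let $h_S(v)\le1$, and let $u(y)$ be $v\cdot y$ truncated to $[-1-\delta,1+\delta]$. The argument for (3.12) gives $|Ku(\xi)-v\cdot\xi|\le3(1+\delta)\eta$ on $\Xi$. By (3.8) and $(\ast)$,
$$\Big|\int u\,d\mu-\Lambda(v\cdot\xi)\Big|\le3(1+\delta)\eta.$$
The functions $u$ and $v\cdot R$ agree on $(1+\delta)\Xi$, and they differ by at most $2(1+\delta)$ elsewhere. Their $\mu$-integrals therefore differ by at most $8q(1+\delta)\eta$. Adding the two errors and taking the supremum over $v$ proves the second assertion. ∎

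*Proof of Theorem 2.* Take
$$\delta=C_1(w/k)\log^2(2+w+k+q)$$
with $C_1$ large, and suppose $\lambda\ge1+3\delta$. If $\delta>8W$, Proposition 1 provides an affine solution, and its slacks lie in $\mathscr Q_0$. Otherwise put
$$\theta=\frac\delta{1+\delta},\qquad \eta=\frac\theta{104qW(1+\delta)},\qquad \lambda'=1+\theta+2q\eta.$$
Then (3.10) holds, and $\lambda'(1+\delta)\le\lambda$.

Let $x$ be the given solution. By repeating inequalities, we may suppose that $\mathscr C$ has exactly $q$ of them. For $y\in(1+\delta)\Xi$, let $s_l(y)\ge0$ be the slack of the $l$th inequality at $(\lambda'y,x(\lambda'y))$. Choose $y_l\in(1+\delta)\Xi$ with $s_l(y_l)\ge\frac12\sup s_l$. Define
$$v(\xi)=\frac{8W}\theta\Big(\xi-b(\xi)-2\eta\sum_ly_l\Big),$$
$$M'(\xi)=\frac1{\lambda'}\Big[R_\#K(\xi)+2\eta\sum_l\delta_{y_l}+\theta A'(v(\xi))\Big],$$
where $\delta_y$ denotes the unit mass at $y$.

Proposition 5 gives $\Lambda v\in S$ for every positive functional $\Lambda$. This includes evaluation at any point of $\Xi$. Thus $M'$ is a nonanticipative kernel of degree $k$ on $\Xi$, with barycenter $\xi/\lambda'$. If $M$ is its dilation by $\lambda'$, then $Mx\in\mathscr N^k$, and the $l$th slack of $Mx$ is the polynomial $M's_l$.

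Since $A'$ is affine, $\Lambda(A'(v))=A'(\Lambda v)$ is a probability measure. Proposition 5 now yields
$$\lambda'\,\Lambda(M's_l)\ge-\eta\sup s_l+2\eta\,s_l(y_l)\ge0.$$
Hence $M's_l\in\mathscr Q_k$. ∎

## 5. POLYNOMIALS AS LAGRANGE MULTIPLIERS

We use the following result [1, Proposition 3]. Let $(\mathrm P_c)$ be (P) restricted to continuous recourse functions. Suppose that $\Xi$ is compact and is the support of $\sigma$, that $X$ and the $f_i$ are as in (c), and that $(\mathrm P_c)$ is strictly feasible. Then there is a vector $\bar p$ of finite nonnegative measures with
$$L(x,\bar p)\ge\inf(\mathrm P_c)\qquad\text{for all continuous $X$-valued }x\in\mathscr N(\Xi). \tag{5.1}$$
A single kernel will regularize both the recourse function and $\bar p$. Write $pM=\int M(\xi)\,p(d\xi)$.

*Proof of Theorem 3.* Take $\eta=\delta=C_1\Delta_k$, with $C_1$ large enough for (3.10). By hypothesis we may suppose $6\delta\le\epsilon\le1$. Let $M(\xi)$ and $M_0(\xi)$ be the images of $K(\xi)$ and of $\operatorname{law}(\xi+Z)$ under the triangular map
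$$y\mapsto R_\Xi\big(y/(1+\delta)\big).$$
They differ by at most $\delta$ in total variation.

When $Z\in\delta S_0$, the point $(\xi+Z)/(1+\delta)$ lies in $\Xi$, at distance at most $\delta$ from $\xi$. The diameter of $\Xi$ is at most $1$. So the mean distance from $\xi$ under $M(\xi)$ is at most $3\delta$. For every $X$-valued $x\in\mathscr N(\Xi)$, the polynomial $Mx\in\mathscr N^k$ is $X$-valued on $\Xi$, and Jensen's inequality gives
$$f_i(\xi,Mx(\xi))\le\int f_i(y,x(y))\,M(\xi)(dy)+3\delta\qquad(i=0,\dots,m). \tag{5.2}$$

By (d), the part of $\sigma M_0$ arising from the event $\{Z\in\delta S_0\}$ has density at most $(1+\delta)^\nu e^{\beta\delta}\rho$. The rest has mass at most $\delta$. The positive part of $\sigma M_0-\sigma$ therefore has mass at most
$$\delta+1-e^{-(\nu+\beta)\delta}\le(1+\nu+\beta)\delta.$$
Consequently
$$\|\sigma M-\sigma\|\le\tau:=(3+2\nu+2\beta)\delta. \tag{5.3}$$

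*The primal estimate.* Let $x$ be feasible for (P), and put
$$x'=(1-3\delta/\epsilon)\,x+(3\delta/\epsilon)\,\tilde x.$$
Its constraint values are at most $-3\delta$, and $\Phi(x')\le\Phi(x)+6\delta/\epsilon$. By (5.2), $Mx'$ is feasible for $(\mathrm P^k)$. By (5.2) and (5.3),
$$\inf(\mathrm P^k)\le\inf(\mathrm P)+6\delta/\epsilon+\tau+3\delta. \tag{5.4}$$

*The dual estimate.* By (5.2), the constraint values of $M\tilde x$ are at most $-\epsilon/2$. So $(\mathrm P_c)$ is strictly feasible, and a multiplier $\bar p$ satisfying (5.1) exists. Testing (5.1) with $M\tilde x$ gives
$$\|\bar p\|:=\sum_i\bar p_i(\Xi)\le4/\epsilon.$$
For every $X$-valued $x\in\mathscr N(\Xi)$, relations (5.1)–(5.3) imply
$$\inf(\mathrm P)\le L(Mx,\bar p)\le L(x,\bar pM)+\tau+3\delta(1+\|\bar p\|). \tag{5.5}$$

With $Q$ as in (3.11), let $p_i'$ be the measure on $\Xi$ with Lebesgue density
$$y\mapsto(1+\delta)^\nu\int Q\big((1+\delta)y-\xi\big)\,\bar p_i(d\xi).$$
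This density is a sum of squares of degree at most $k$, since those polynomials form a closed convex cone.

Three approximations separate $p_i'$ from $\bar p_iM$. First replace $M$ by $M_0$. Then replace $M_0(\xi)$ by the restriction to $\Xi$ of the law of $(\xi+Z)/(1+\delta)$. Finally replace $\gamma_Z$ by $Q$ on $(1+\delta)\Xi-\xi\subset3S$. By (3.9) and (3.11), each replacement costs at most $\delta\,\bar p_i(\Xi)$ in total variation.

Taking the infimum over $x$ in (5.5), we conclude that
$$\sup(\mathrm D^k)\ge g(p')\ge\inf(\mathrm P)-\tau-3\delta-24\delta/\epsilon.$$
Together with (5.4), this proves the theorem. ∎
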